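# Near-Minimax Risk Bounds on Aleatoric Uncertainty Recovery for Every Family of Bregman Losses with Comparable Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A variance function can be fitted by Gaussian likelihood, by moment matching, or by any other Bregman loss. When the variance model is misspecified, these losses prefer different fits. We ask how closely a single estimator can match the best fit for every loss in a given family. We assume bounded noise, and losses that coincide outside the range of the model and have curvature between two positive constants. For every such family we determine the minimax expected regret up to logarithmic factors. With a known mean it is $(d+d_n)/n$, where $d$ is the pseudo-dimension of the variance class and $d_n$ is a *testing dimension* of the loss family. Thus the two complexities add, and the cost of using many losses already appears with two candidate models. An independently estimated mean adds only the fourth moment of its error. We compute $d_n$, up to logarithms, for every concave modulus of continuity of the curvature. For $s$-Hölder curvature the rate is $d/n+n^{-2/(3-4s)}$ when $s<1/4$, and $d/n$ when $s\ge 1/4$. The estimator is not computationally efficient.

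## 1 INTRODUCTION

Aleatoric uncertainty is the randomness that remains in a response once its features are known. In the heteroscedastic regression model
$$Y=\mu^\star(X)+\xi,\qquad \mathbb E[\xi\mid X]=0,$$
it is described by the variance function $(\sigma^2)^\star(\boldsymbol x)=\mathrm{Var}(Y\mid X=\boldsymbol x)$. This function is usually fitted to squared residuals, with either the Gaussian negative log-likelihood (NLL) or the mean squared error (MSE).

Zhang et al. (2023) proved risk bounds for both empirical risk minimizers over a well-specified class of finite pseudo-dimension. They observed that NLL does better where the variance is low and MSE does better where it is high. They asked whether the losses could be combined to give an estimate that is accurate everywhere.

The conflict is sharpest when the class does not contain the truth. The losses then have different population minimizers, and it can happen that no member of the class is good for both (Proposition 1). There is also no reason to stop at two losses. Each weighting of the variance levels gives a Bregman loss, and different users of the estimate care about different levels. We therefore study the general question:

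> Given a family of losses, at what rate can one variance estimator match the best model in the class for all of them at once?

We answer it, up to logarithmic factors and for bounded noise, for every family of Bregman losses whose curvatures lie between two positive constants and differ only on the range of the model.

**Summary of Contributions.**

- We introduce the testing dimension $d_n$ of a loss family and prove that, with a known mean, the minimax expected regret is $(d+d_n)/n$ up to logarithmic factors (Theorems 1 and 2). The family need not be convex, symmetric or smooth.
- For NLL, MSE and the power losses between them, one estimator has regret $\tilde O((d+d_\mu)/n)$. Here the mean lies in a class of pseudo-dimension $d_\mu$, and the true variance lies in the range of the model but need not belong to it (Corollary 2).
- We compute the rate for every concave modulus of continuity of the curvature. In the Hölder scale, matching all losses costs only logarithmic factors exactly when the smoothness is at least $1/4$ (Theorem 3).
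- We show that sup-norm covering numbers cannot replace the testing dimension. Two isometric families can have polynomially different rates (Theorem 4).

## 2 RELATED WORK

### 2.1 Variance Function Estimation

The bounds of Zhang et al. (2023) decay as $n^{-1/2}$ in squared error, and Zhang et al. (2025) obtain the fast rate $1/n$ in the well-specified setting. Gendre (2008) studies model selection for Gaussian data under Kullback risk, and Zaoui (2021) aggregates variance estimators under squared error. Each of these guarantees concerns one loss at a time.

Patton (2011) identifies Bregman losses as those that rank variance forecasts correctly from unbiased proxies. Patton (2020) shows that the ranking depends on the loss under misspecification. The second-order effect of the mean on variance estimation is well known (Wang et al., 2008; Foster and Syrgkanis, 2023).

### 2.2 Learning for Many Losses at Once

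Chernov and Vovk (2009) compete online with $N$ experts under finitely many mixable proper losses. Their regret is logarithmic in $N$ and in the number of losses. This is the closest precedent for Corollary 2.

The general task is now called omniprediction (Gopalan et al., 2022). For all bounded proper losses the optimal rate is $\tilde\Theta(\sqrt{d/n})$ (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025; see also Noarov and Roth, 2026). Luo et al. (2025) obtain swap regret $\tilde O(n^{1/3})$ simultaneously for smooth proper losses. Liu et al. (2026) find the optimal online rate for the family of all mixable proper losses.

These works treat particular families, which may include losses with degenerate curvature that we exclude. To our knowledge, no earlier result determines the statistical rate for an arbitrary family of strongly proper losses.

### 2.3 Information-Theoretic Tools

The testing dimension balances an advantage against an information cost, as does the decision-estimation coefficient of Foster et al. (2021). Its quadratic offset is that of Liang et al. (2015). We also use the following known ideas:

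- the information bound on selection bias of Russo and Zou (2016);
- stabilizing a posterior by revealing observations, known as pinning (Montanari, 2008; Raghavendra and Tan, 2012);
- the $\chi^2$ method for mixtures (Ingster and Suslina, 2003), and random codebooks (Han and Verdú, 1993).

The threshold $1/4$ is familiar from the estimation of quadratic functionals (Bickel and Ritov, 1988).

## 3 PRELIMINARIES

**Notation.** Logarithms are natural, $H$ is Shannon entropy, and $n\ge3$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the parameters $m,M,\rho$ below. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log n$. We write $d_P$ for pseudo-dimension and make the usual measurability assumptions.

**Problem Setup.** We observe $n$ i.i.d. copies of $(X,Y)$.

**Assumption 1.** *We have $|\mu^\star|\le1$ and $|\xi|\le\sqrt{2M}$. The class $\mathcal F_{\sigma^2}$ consists of functions $\mathcal X\to[m,M]$, where $0<m<M$, and $d_P(\mathcal F_{\sigma^2})\le d$ for an integer $d\ge1$.*

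The true variance may be any function with values in $[0,2M]$. We measure all variances in units of $K=(2+\sqrt{2M})^2$, so that squared residuals lie in $[0,1]$. Put
$$v^\star=(\sigma^2)^\star/K,\qquad \mathcal G=\mathcal F_{\sigma^2}/K,\qquad [\alpha,\beta]=[m/K,M/K].$$

Fix $\rho\ge2$. A *weight* is a measurable function $w:[\alpha,\beta]\to[1,\rho]$, extended by $1$ to the rest of $[0,1]$. It is the curvature of the Bregman loss
$$D_w(v,p)=\int_p^v(v-t)\,w(t)\,dt .$$
The risk of $p:\mathcal X\to[0,1]$ is $R_w(p)=\mathbb E\,D_w(v^\star(X),p(X))$. For $v,p\in[\alpha,\beta]$ the two standard losses arise as follows.

- The weight $w(t)=\beta^2/t^2$ gives $\beta^2\big(\log\frac pv+\frac vp-1\big)$, a multiple of the excess NLL.
- The weight $w\equiv1$ gives $(v-p)^2/2$, a multiple of the excess MSE.

For a nonempty family $\mathcal W$ of weights, define
$$\mathrm{Reg}_{\mathcal W}(p)=\sup_{w\in\mathcal W}\Big[R_w(p)-\inf_{g\in\mathcal G}R_w(g)\Big].$$
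Each loss is compared with its own best model, with leading constant one. An estimator may use internal randomness, and it returns an ordinary function $\widehat p:\mathcal X\to[0,1]$. The minimax regret is
$$\mathfrak M_n(\mathcal W,d)=\sup_{\mathcal X,\,\mathcal F_{\sigma^2}}\ \inf_{\widehat p}\ \sup_{P}\ \mathbb E\,\mathrm{Reg}_{\mathcal W}(\widehat p),$$
where the class and the law $P$ of $(X,Y)$ satisfy Assumption 1 with $\mu^\star=0$.

Write $\Psi_w(a,b)=\int_a^b(w(t)-1)\,dt$. Direct integration gives
$$D_w(v,a)-D_w(v,b)=(v-a)\big(b-a+\Psi_w(a,b)\big)-D_w(a,b),\tag{1}$$
$$\tfrac12(b-a)^2\le D_w(a,b)\le\tfrac\rho2(b-a)^2 .\tag{2}$$

### 3.1 Complexity of Loss Families

Think of $a$ as a current prediction, $b$ as a competitor, and $z\in\{\pm1\}$ as a sign whose mean is the residual $v-a$. For a finitely supported law $Q$ of $(a,b,z)\in[0,1]^2\times\{\pm1\}$ and $\kappa>0$, let
$$V_\kappa(Q)=\sup_{w\in\mathcal W}\mathbb E_Q\big[z\,\Psi_w(a,b)-\kappa(b-a)^2\big].$$
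By (1), this measures the advantage that the choice of loss can give to the competitor.

Now let $Q$ be random, taking finitely many values. Given $Q$, draw $k$ i.i.d. triples, write $x_i=(a_i,b_i)$, and put
$$I_k(Q)=k\log2-H(z_{1:k}\mid x_{1:k}).$$
The entropy is not conditioned on $Q$. Thus $I_k(Q)$ is the Kullback–Leibler divergence of the observed signs from fair coins. It measures the evidence that anything is wrong with the current prediction.

**Definition 1** (Testing dimension)**.** *Let $A_n=C_0\log^2n$, where $C_0=C_0(m,M,\rho)$ is a sufficiently large constant. The testing dimension of $\mathcal W$ is*
$$d_n(\mathcal W)=\max_{1\le k\le n}\ \sup_{Q}\ \big\{k\,\mathbb E V_1(Q)-A_n\,I_k(Q)\big\},$$
*where the supremum is over random $Q$ as above.*

This is the largest cumulative advantage that is not accounted for by evidence. It lies in $[0,\rho n]$ and involves neither a model class nor an estimator.

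## 4 MAIN RESULTS

**A Road Map.** Proposition 1 shows that the estimator must leave the class. Proposition 2 shows that, under any prior, a posterior mean computed from a suitable part of the sample is good for all losses at once. The minimax theorem then gives Theorem 1. Theorem 2 turns any nearly optimal $Q$ in Definition 1 into a hard problem with two models. All proofs are in the Appendix.

**Proposition 1** (Failure inside the class)**.** *If $M\ge16m$, there are a convex class of pseudo-dimension one and a true variance function with values in $[m,M]$ such that, in the original units, every member of the class has NLL regret at least $1/250$ or MSE regret at least $M^2/250$.*

So minimizing a combination of losses over the class fails, however the combination is chosen. Averaging the resulting fits fails too.

For the next statement, let $\mathcal X_0$ be finite and let $g_1,\dots,g_N:\mathcal X_0\to[0,1]$, with $N\ge2$. For a law $P$ of $(x,y)\in\mathcal X_0\times\{0,1\}$, define
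$$\mathrm{Reg}^+(p,P)=\max_{l\le N}\ \sup_{w\in\mathcal W}\mathbb E_P\Big[D_w(y,p(x))-D_w(y,g_l(x))+\tfrac18(p(x)-g_l(x))^2\Big].$$

**Proposition 2** (Regret of the posterior mean)**.** *Let $1\le k\le n$ and $J=\lceil416A_n\log(2n)\rceil$. Draw $P$ from a finitely supported prior, and let $p_j(x)$ be the posterior predictive mean of $y$ given $x$ and $jk$ observations. Then, for some $1\le j\le J$,*
$$\mathbb E\,\mathrm{Reg}^+(p_j,P)\le\frac{15A_n\log N+8\,d_n(\mathcal W)}{k}.$$

**Theorem 1** (Upper bound)**.** *Let $\mathcal W$ be any family of weights, and let $\widehat\mu:\mathcal X\to[-1,1]$ be independent of the sample. There is an estimator $\widehat p$, built from $\mathcal W$, $\mathcal F_{\sigma^2}$ and $\widehat\mu$, such that under Assumption 1*
$$\mathbb E\,\mathrm{Reg}_{\mathcal W}(\widehat p)\ \lesssim\ \frac{d\log^6n+d_n(\mathcal W)\log^3n}{n}+\mathbb E\big(\widehat\mu(X)-\mu^\star(X)\big)^4 .$$

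**Theorem 2** (Lower bound)**.** *Let $\mathcal W$ be any family of weights. If $d_n(\mathcal W)\ge C\log^3n$, there is a class of two functions on a finite set such that every estimator has*
$$\mathbb E\,\mathrm{Reg}_{\mathcal W}(\widehat p)\ \gtrsim\ \frac{d_n(\mathcal W)}{n\log^2n}$$
*for some law satisfying Assumption 1 with $\mu^\star=0$. For every $\mathcal W$ and all $n\ge d$,*
$$\mathfrak M_n(\mathcal W,d)\ \gtrsim\ \frac dn+\frac{d_n(\mathcal W)}{n\log^3n}.$$

Taking $\widehat\mu=0$ in Theorem 1 gives the characterization.

**Corollary 1.** *Uniformly over all families of weights and all $n\ge d$,*
$$\mathfrak M_n(\mathcal W,d)=\tilde\Theta\Big(\frac{d+d_n(\mathcal W)}n\Big)=\tilde\Theta\Big(\frac dn+\mathfrak M_n(\mathcal W,1)\Big).$$

**Remark 1.** The upper bound never estimates the risks $R_w$ uniformly in $w$. Suppose some loss gives some model a large advantage over the posterior mean. By Definition 1 the next block of data then carries evidence, so the posterior mean moves. After the first block the class itself has been learned, so further movement takes the posterior mean away from the class. By (1) and (2), this distance counts in its favor under every loss. The advantage can therefore persist only while the total movement grows geometrically, which lasts for fewer than $J$ blocks.

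**Remark 2.** The supremum over losses is inside the expectation, but we do not prove high-probability bounds. The estimator is defined as the solution of a very large zero-sum game. The hard distributions in Theorem 2 have variance in $[0,M+m]$, so they may leave the range of the model.

## 5 EXAMPLES

**Part I: likelihood and moment matching.** Small families cost almost nothing.

**Corollary 2.** *If $\mathcal W$ has a sup-norm cover of radius $1/n$ by $N$ weights, then $d_n(\mathcal W)\le1+\frac{\rho^2}2\log N$.*

*In particular, let $\mathcal W=\{(\beta/t)^\theta:0\le\theta\le2\}$, which contains MSE and NLL. Suppose Assumption 1 holds, $m\le(\sigma^2)^\star\le M$, and $\mu^\star$ belongs to a known class of $[-1,1]$-valued functions of pseudo-dimension $d_\mu$. Then an estimator with values in $[\alpha,\beta]$ satisfies*
$$\mathbb E\,\mathrm{Reg}_{\mathcal W}(\widehat p)\lesssim\frac{d\log^6n+d_\mu\log n}{n}.$$

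In this sense the two losses of Zhang et al. (2023) can be combined. One estimate matches the best NLL fit under NLL and the best MSE fit under MSE, at the fast rate, even when the variance model is wrong.

**Part II: smoothness classes.** Let $\omega:(0,\infty)\to[0,1]$ be nondecreasing and concave. Let $\mathcal W_\omega$ consist of all $w:[\alpha,\beta]\to[1,2]$ with $|w(t)-w(t')|\le\omega(|t-t'|)$ for $t\ne t'$.

**Theorem 3.** *Uniformly in $\omega$ and $n\ge d$,*
$$\mathfrak M_n(\mathcal W_\omega,d)=\tilde\Theta\Big(\frac dn+\sup_{h>0}\ \min\Big\{h^2,\frac{\omega(h)^4}{nh}\Big\}\Big).$$

For $\omega(h)=\min(h^s,1)$ this gives the following rates.

| Curvature of the losses | Minimax regret, up to logarithms |
|---|---|
| arbitrary in $[1,2]$ ($s=0$) | $d/n+n^{-2/3}$ |
| $s$-Hölder, $0<s<1/4$ | $d/n+n^{-2/(3-4s)}$ |
| $s$-Hölder, $1/4\le s\le1$ | $d/n$ |

Hölder balls with $s<1/2$ are not Donsker classes. For $1/4\le s<1/2$ the parametric rate holds nonetheless.

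**Part III: covering numbers do not determine the rate.**

**Theorem 4.** *For all large $n$ there are finite families $\mathcal W_1,\mathcal W_2$, isometric in the sup norm, with*
$$\mathfrak M_n(\mathcal W_1,1)=\tilde O(n^{-1}),\qquad \mathfrak M_n(\mathcal W_2,1)=\tilde\Omega(n^{-6/7}).$$

## 6 CONCLUSION & FUTURE WORKS

For bounded noise and losses of comparable curvature, the expected cost of fitting a variance function for many losses at once is governed by a problem of testing signs. Up to logarithms, this cost adds to the cost of learning the class.

Several questions remain. The curvature bound $w\ge1$ is used in both proofs, so weights that vanish on part of the range need a new argument. High-probability bounds and efficient algorithms are also open for general families. Finally, our estimator splits the sample, which the bounds of Zhang et al. (2023) do not require.

## A TECHNICAL LEMMAS

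For $\kappa,A>0$ put
$$\Delta(\kappa,A)=\max_{k\le n}\sup_Q\{k\,\mathbb EV_\kappa(Q)-A\,I_k(Q)\},$$
so that $d_n=d_n(\mathcal W)=\Delta(1,A_n)$. A sign with mean $\theta$ satisfies
$$\theta^2/2\le\log2-H\le\theta^2,\tag{3}$$
by Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$. Replacing $x$ by a function of $x$ and independent randomness cannot increase $I_k$. In particular, clipping $a,b$ to $[\alpha,\beta]$ does not increase $I_k$. It also does not decrease $V_\kappa$, since it leaves $\Psi_w(a,b)$ unchanged.

**Lemma 1** (Subdivision)**.** *For every integer $\tau\ge1$, $\Delta(\kappa,\tau A)\le\tau\,\Delta(\tau\kappa,A)$.*

*Proof.* Cut the segment from $a$ to $b$ into $\tau$ equal pieces, and replace $(a,b)$ by the endpoints of a uniformly chosen piece. The resulting law $Q'$ has $V_{\tau\kappa}(Q')=V_\kappa(Q)/\tau$ and $I_k(Q')\le I_k(Q)$. □

**Lemma 2** (Correlation)**.** *Let $\zeta$ take at most $N$ values, and let the draws be i.i.d. from $Q$ given $(Q,\zeta)$. For any function $h(x,\zeta)$,*
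$$(\mathbb E\,zh)^2\le2\,\mathbb Eh^2\cdot\frac{I_k(Q)+\log N}{k}.$$

*Proof.* Condition on $(x_{1:k},\zeta)$ and apply the Donsker–Varadhan inequality, with fair signs as the reference law. For every real $\lambda$,
$$\lambda k\,\mathbb E\,zh\le k\log2-H(z_{1:k}\mid x_{1:k},\zeta)+\tfrac12\lambda^2k\,\mathbb Eh^2 .$$
The entropy difference is at most $I_k(Q)+\log N$. Optimize over $\lambda$. □

**Lemma 3** (Conditioning on data)**.** *Let $\mathcal D$ be the first $k_0\le k/2$ draws from $Q$.*

*(i) A fresh draw $(x,z)$ satisfies $\mathbb E\big(\mathbb E[z\mid x,\mathcal D]\big)^2\le4I_k(Q)/k$.*

*(ii) Let $Q'$ be the image of $Q$ under $(x,z)\mapsto(f(x,\mathcal D),\,u(x,\mathcal D)z)$, where $f\in[0,1]^2$ and $u\in\{\pm1\}$. Then $I_{k-k_0}(Q')\le I_k(Q)$.*

*Proof.* Let $x',z'$ denote the remaining $k-k_0$ draws. The chain rule gives
$$(k-k_0)\log2-H(z'\mid x',\mathcal D)\le I_k(Q).$$
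Part (i) follows from subadditivity of entropy and (3). For (ii), the entropy of the new signs given the new pairs is at least their entropy given $(x',\mathcal D)$, which equals $H(z'\mid x',\mathcal D)$. □

**Lemma 4** (Positive martingales)**.** *If $\gamma_0,\dots,\gamma_L$ is a martingale with values in $[\phi,\Phi]\subset(0,\infty)$ and $\gamma_0$ is constant, then*
$$\sum_{j<L}\mathbb E|\gamma_{j+1}-\gamma_j|\le2\gamma_0\sqrt{L\log(\Phi/\phi)}.$$

*Proof.* For $u,v>0$ we have $(u-v)^2/(u+v)\le2\,(u\log(u/v)-u+v)$. Hence
$$\sum_{j<L}\mathbb E\frac{(\gamma_{j+1}-\gamma_j)^2}{\gamma_{j+1}+\gamma_j}\le2\,\mathbb E\,\gamma_L\log\frac{\gamma_L}{\gamma_0}\le2\gamma_0\log\frac\Phi\phi .$$
Apply Cauchy–Schwarz, using $\sum_{j<L}\mathbb E(\gamma_{j+1}+\gamma_j)=2L\gamma_0$. □

**Lemma 5** (Energy)**.** *Let $k\ge8$ and $k'=\lfloor k/4\rfloor$. Let $\varphi_1,\dots,\varphi_B:[0,1]^2\to[-1,1]$ be such that at most two are nonzero at any point. Put $m_i=\mathbb E_Qz\varphi_i$, $q_i=\mathbb E_Q\varphi_i^2$ and $\mathcal E(Q)=\sum_im_i^2/(q_i+1/k')$. Then, for $0\le t\le1$,*
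$$t\,\mathbb E\mathcal E(Q)\lesssim\frac{I_k(Q)+t^2B}{k}.$$

*Proof.* Let $\widehat q_i$ be $1/k'$ plus the average of $\varphi_i^2$ over $k'$ draws. Let $\widehat m_i$ be the average of $z\varphi_i$ over the next $k'$ draws. Given $Q$, we have
$$\mathbb E\,\widehat q_i^{-1}\ge(q_i+1/k')^{-1},\qquad\mathbb E\,\widehat q_i^{-2}\lesssim(q_i+1/k')^{-2},\qquad\mathbb E\,\widehat m_i^2\le m_i^2+q_i/k'.$$
The first bound is Jensen's inequality. The second holds because $\widehat q_i\ge1/k'$ always, while $\widehat q_i\ge q_i/2$ except with probability $e^{-k'q_i/8}$ by Chernoff's bound.

Set $h=\lambda\sum_i\widehat m_i\varphi_i/\widehat q_i$ with $\lambda\ge0$. At most two terms are nonzero at any point, so on a fresh draw
$$\mathbb E[2zh-h^2\mid Q]\ge2\lambda\mathcal E(Q)-C_1\lambda^2\big(\mathcal E(Q)+B/k'\big)$$
for an absolute constant $C_1$. By Lemma 3(i), $\mathbb E[2zh-h^2]\le4I_k(Q)/k$. Take $\lambda=t/C_1$. □

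For the last lemma, divide $[\alpha,\beta]$ into $B\le n$ cells of length $h=(\beta-\alpha)/B$. Let $\chi_j$ equal $1$ on the middle half of cell $j$, vanish outside the cell, and be linear on the two remaining quarters. For $0<\lambda\le1$ and $\boldsymbol u\in\{\pm1\}^B$, put $w_{\boldsymbol u}=1+\lambda\sum_{j:u_j=1}\chi_j$.

**Lemma 6** (Bump families)**.** *If $\log N\ge\lambda^2B/16$, some family of at most $N$ weights $w_{\boldsymbol u}$ has*
$$d_n\ge\min\Big\{\frac{\lambda^4B}{512A_n},\frac{nh^2}8\Big\}-A_n .$$

*Proof.* Put $\eta^2=\min\{\lambda^2B/(16A_nn),\,4h^2/\lambda^2\}\le1$ and $r=\lambda\eta/4\le h/2$. Under $Q_{\boldsymbol u}$, choose a cell $j$ uniformly, let $[a,b]$ be its central interval of length $r$, and let $z$ have mean $\eta u_j$. For uniform $\boldsymbol u$, the weight $w_{\boldsymbol u}$ gives expected value $\lambda r\eta/2-r^2=\lambda^2\eta^2/16$ in $V_1(Q_{\boldsymbol u})$.

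Draw a list of $N$ independent uniform sign vectors, and let $Q=Q_{\boldsymbol u}$ for a uniform entry $\boldsymbol u$ of the list. The law of $x$ does not depend on $\boldsymbol u$. So $\mathrm{KL}\le\log(1+\chi^2)$ gives
$$I_n(Q)\le\log\mathbb E_{\boldsymbol u,\boldsymbol u'}\big(1+\eta^2\langle\boldsymbol u,\boldsymbol u'\rangle/B\big)^n,$$
where $\boldsymbol u,\boldsymbol u'$ are independently chosen entries. By Jensen's inequality, the average of this bound over lists is at most
$$\log\big(e^{n^2\eta^4/(2B)}+e^{n\eta^2}/N\big)\le\frac{n^2\eta^4}{2B}+1 .$$
Hence some list has $d_n\ge n\lambda^2\eta^2/16-A_nn^2\eta^4/(2B)-A_n\ge n\lambda^2\eta^2/32-A_n$. □

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Proposition 1

Take two equally likely points with variances $(m,M/2)$, and the class $g_\lambda=(m(1+\lambda),\,M(2-\lambda)/2)$ for $\lambda\in[0,1]$.

The excess NLL of $g_\lambda$ is $\frac12[f(1+\lambda)+f(2-\lambda)]$, where $f(t)=\log t+1/t-1$. It is convex in $\lambda$ and symmetric about $1/2$. For $\lambda\ge3/4$, the NLL regret is therefore at least $\frac12[f(\frac74)+f(\frac54)]-f(\frac32)>1/250$.

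For $\lambda<3/4$, the squared error is at least $M^2/128$, while $g_1$ has squared error $m^2/2\le M^2/512$. The difference exceeds $M^2/250$. □

### B.2 Proof of Proposition 2

Let $\mathcal D_j$ be the first $jk$ observations and let $(x,y)$ be a fresh draw from $P$, so that $p_j(x)=\mathbb E[y\mid x,\mathcal D_j]$. Put
$$e_j=\mathbb E(y-p_j(x))^2,\qquad\delta_j=e_j-e_{j+1}=\mathbb E(p_{j+1}(x)-p_j(x))^2 .$$
Fix $j\ge1$. Let $g$ be a model attaining the maximum in $\mathrm{Reg}^+(p_j,P)$. It is a function of $(P,\mathcal D_j)$ with at most $N$ values. Put $r^2=\mathbb E(g(x)-p_j(x))^2$.

**Step 1: the evidence is bounded by the movement.** Using independent randomness, attach to each fresh draw a sign $z$ with conditional mean $y-p_j(x)$. Let $Q$ be the law of $(p_j(x),g(x),z)$ given $(P,\mathcal D_j)$. For $k$ fresh draws,
$$I_k(Q)\le k\log2-H(z_{1:k}\mid x_{1:k},\mathcal D_j,g)\le\log N+k\log2-H(z_{1:k}\mid x_{1:k},\mathcal D_j).$$
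Apply the chain rule to the last entropy, and condition the $i$-th term also on all labels other than $y_i$. Given these labels the other signs are independent noise, so
$$H(z_{1:k}\mid x_{1:k},\mathcal D_j)\ge\sum_{i\le k}H\big(z_i\mid x_i,\mathcal D_j,(x_l,y_l)_{l\ne i}\big).$$
The conditional mean of $z_i$ here is the change in the predictive mean at $x_i$ caused by $k-1$ further observations. Its mean square is at most $\delta_j$. By (3),
$$\frac{I_k(Q)}k\le\iota:=\frac{\log N}k+\delta_j .$$

**Step 2: the regret.** Lemma 2 with $h=b-a$ gives
$$\big|\mathbb E(g-p_j)(y-p_j)\big|\le\sqrt{2r^2\iota}.\tag{4}$$
Lemma 1 gives $\Delta(\frac18,8A_n)\le8d_n$, and hence $\mathbb EV_{1/8}(Q)\le8d_n/k+8A_n\iota$. By (1) and (2),
$$\begin{aligned}\mathbb E\,\mathrm{Reg}^+(p_j,P)&\le\sqrt{2r^2\iota}+\Big(\mathbb EV_{1/8}(Q)+\frac{r^2}8\Big)-\frac{r^2}2+\frac{r^2}8\\&\le-\frac{r^2}8+(8A_n+4)\,\iota+\frac{8d_n}k .\end{aligned}\tag{5}$$

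**Step 3: past movement forces distance from the class.** Squared loss on $[0,1]$ is $\frac12$-exp-concave, so exponential weights has cumulative regret at most $2\log N$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). The average of its predictors on the first $k$ observations thus has expected excess risk at most $2\log N/k$ over the best $g_l$, for every $P$. The Bayes predictor $p_1$ does at least as well on average. With (4), this gives
$$e_1\le\mathbb E(y-g(x))^2+\frac{2\log N}k\le e_j+2r^2+2\iota+\frac{2\log N}k .$$
Substitute the resulting lower bound on $r^2$ into (5). Since $A_n\ge1$,
$$\mathbb E\,\mathrm{Reg}^+(p_j,P)\le13A_n\delta_j-\frac{e_1-e_j}{16}+\frac{14A_n\log N+8d_n}k .\tag{6}$$

**Step 4: choosing $j$.** Let $S_j=e_1-e_j+1/k$. Then $S_1=1/k$, $S_{j+1}=S_j+\delta_j$ and $S_j<2$. If $13A_n\delta_j>S_j/16$ held for all $j\le J$, we would get
$$S_{J+1}>\frac1k\Big(1+\frac1{208A_n}\Big)^J\ge\frac{2n}k\ge2,$$
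a contradiction. So for some $j\le J$ the first two terms in (6) sum to at most $1/(16k)$. □

### B.3 Proof of Theorem 1

Condition on $\widehat\mu$ and put $k=\lfloor n/(2J)\rfloor$. If $k=0$ the claim is trivial, because regret is at most $\rho$.

**Reduction to a finite problem.** Pair each of the first $\lfloor n/2\rfloor$ features $X_i$ with an independent uniform $T_i\in[0,1]$. Keep one function of $\mathcal G$ for each pattern $(\mathbf 1\{T_i<g(X_i)\})_i$. By Sauer's lemma at most $N=(n+1)^d$ functions are kept, and we repeat some to have exactly $N$.

Symmetric differences of subgraphs of $\mathcal G$ form a class of VC dimension $O(d)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with probability at least $1-1/n$, every such set that contains no sample point has measure $O(d\log n/n)$. The measure of the set for $g,g'$ is $\mathbb E|g(X)-g'(X)|$.

Round the kept functions to a fixed grid of mesh $1/n$, and call them $g_1,\dots,g_N$. Each $R_w$ is $\rho$-Lipschitz in $L_1$. So replacing $\mathcal G$ by these functions costs $O(d\log n/n)$ in expected regret.

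Replace each remaining observation by
$$x=(g_1(X),\dots,g_N(X)),\qquad y\sim\mathrm{Ber}\big((Y-\widehat\mu(X))^2/K\big).$$
Now $x$ lies in a fixed finite set $\mathcal X_0$, and the $g_l$ are its coordinates.

**Minimax.** Deterministic rules based on $Jk$ such observations form a finite-dimensional cube, on which the expectation of $\mathrm{Reg}^+$ is continuous. Randomized rules therefore form a weakly compact convex set. The Bayes risk is affine and continuous in the rule, and affine in the prior. By the minimax theorem (Sion, 1958) and Proposition 2, one randomized rule $\widehat p$ satisfies, for every law $P$ of $(x,y)$,
$$\mathbb E\,\mathrm{Reg}^+(\widehat p,P)\le\frac{15A_n\log N+8d_n}k\lesssim\frac{d\log^6n+d_n\log^3n}n .$$

**The mean.** We have $\mathbb E[y\mid X]=v^\star(X)+f(X)$, where $f=(\widehat\mu-\mu^\star)^2/K$. By (1), replacing $y$ by $v^\star$ changes the risk difference between $\widehat p$ and $g_l$ by at most
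$$\rho\,\mathbb E\big[f\,|\widehat p-g_l|\big]\le\tfrac18\mathbb E(\widehat p-g_l)^2+2\rho^2\,\mathbb Ef^2 .$$
The first term is already included in $\mathrm{Reg}^+$. □

### B.4 Proof of Theorem 2

The difficulty is that a learner could profit from the correlation between the unknown weight and the residual, even without learning the residual. We cancel this correlation by mixing independent replicas with random signs. We first reveal some data, so that the replicas have similar sizes at each point.

Let $L=\lceil C_2\log n\rceil\ge8$, with $C_2$ chosen in Step 5. Set
$$\tau=\lceil5\rho\rceil,\qquad\kappa_0=\Big\lfloor\frac L{4\alpha}\Big\rfloor,\qquad\kappa=\tau\kappa_0,\qquad A=\frac{A_n}\kappa .$$
Then $\kappa\ge1+\rho L/(2\alpha)$. Taking $C_0$ large ensures $A\ge64\rho^2L/\alpha$.

**Step 1: a nearly extremal instance.** By Lemma 1, $\Delta_*:=\Delta(\kappa,A)\ge d_n/\kappa$. By hypothesis, $\Delta_*$ is thus at least a large multiple of $\log^2n$.

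Let $\mathcal T\subset[0,1]$ be a grid of mesh at most $n^{-2}$ and size $O(n^2)$ that contains $\alpha$ and $\beta$. We can choose $k\le n$ and a finitely valued random pair $(Q,w)$, with $w\in\mathcal W$ and $a,b\in\mathcal T\cap[\alpha,\beta]$, such that
$$U:=\mathbb E\big[z\Psi_w(a,b)-\kappa(b-a)^2\big]\quad\text{satisfies}\quad kU\ge\frac{\Delta_*}2+A\,I_k(Q).\tag{7}$$
Indeed, clipping costs nothing, and rounding changes $kU$ by $O(\kappa/n)$. Since $U\le\rho$ and $\Delta_*$ is large, we have $k\ge2L^2$ and $U\ge1/n$.

Put $l=\lfloor k/(2L)\rfloor\ge L$, and let $\mathcal D_j$ be the first $jl$ draws from $Q$, for $0\le j\le L$. For $x=(a,b)$, let $Q(x)$ be its mass and let $\nu(x)=Q(x,+1)-Q(x,-1)$. Define
$$\bar Q_j(x)=\mathbb E[Q(x)\mid\mathcal D_j],\qquad\bar\nu_j(x)=\mathbb E[\nu(x)\mid\mathcal D_j],$$
$$F_j(x,t)=\mathbb E[\nu(x)\Psi_w(a,t)\mid\mathcal D_j].$$
By Lemma 3(i) and (7), with the convention $0/0=0$,
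$$\mathbb E\sum_x\frac{\bar\nu_j(x)^2}{\bar Q_j(x)}\le\frac{4U}A .\tag{8}$$

**Step 2: no other competitor has a much larger advantage.** Let
$$G(x)=\max_{t\in\mathcal T}\big\{|F_L(x,t)|-\kappa_0\bar Q_L(x)(t-a)^2\big\}\in[0,\rho].$$
Let $t(x)$ be a maximizer and let $u(x)\in\{\pm1\}$ be the sign of $F_L(x,t(x))$. Let $Q'$ be the image of $Q$ under $(a,b,z)\mapsto(a,t(x),u(x)z)$. Then $\mathbb E\sum_xG(x)\le\mathbb EV_{\kappa_0}(Q')$. Lemma 3(ii), Lemma 1 and (7) give
$$(k-Ll)\,\mathbb EV_{\kappa_0}(Q')\le\Delta(\kappa_0,\tau A)+\tau A\,I_k(Q)\le\tau\big(\Delta_*+A\,I_k(Q)\big)\le2\tau kU .$$
Hence $\mathbb E\sum_xG(x)\le4\tau U$.

Define the martingales $\gamma_j(x)=U/|\mathcal T|^2+\mathbb E[G(x)\mid\mathcal D_j]$. They satisfy $\sum_x\gamma_0(x)\le5\tau U$. By Jensen's inequality,
$$|F_j(x,t)|\le\gamma_j(x)+\kappa_0\bar Q_j(x)(t-a)^2\qquad(t\in\mathcal T).\tag{9}$$
Their values lie in $[cn^{-5},2\rho]$. Summing Lemma 4 over $x$, we find an index $j<L$ with
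$$\sum_x\mathbb E|\gamma_{j+1}(x)-\gamma_j(x)|\lesssim U\sqrt{\frac{\log n}L}.\tag{10}$$
Fix this $j$.

**Step 3: the hard distribution.** Draw $\mathcal D_j$. Given $\mathcal D_j$, draw $L$ independent replicas $(Q^i,w^i,\mathcal B^i)$ of the triple consisting of $Q$, $w$ and the next block of $l$ draws. Draw independent fair signs $\varepsilon_1,\dots,\varepsilon_L$, and put $q=lL/(4n)\le1$.

An observation is generated as follows.

- With probability $q$, choose $i$ uniformly, draw $(a,b,z)\sim Q^i$, and set $X=(a,b)$ and $v=a+\alpha\varepsilon_iz\in[0,2\beta]$.
- Otherwise let $X$ be an extra point $x_0$ and set $v=\alpha$.

Let $Y$ equal each of $\pm\sqrt{2M}$ with probability $v/(4\beta)$, and $0$ otherwise. Then Assumption 1 holds with $\mu^\star=0$ and $v^\star(X)=\mathbb E[v\mid X]$. The two models are $g_{-}(a,b)=a$ and $g_{+}(a,b)=b$, both equal to $\alpha$ at $x_0$.

Among $n$ observations, each replica is used $l/4$ times on average. The probability that some replica is used more than $l$ times is at most $Le^{-l/2}\le n^{-2}$. Outside this event, the sample can be simulated from the blocks $\mathcal B^i$, the signs and independent randomness. At a cost of $O(n^{-2})$, we may therefore assume that $\widehat p$ takes values in $\mathcal T$ and is a function of
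$$\mathcal H=(\mathcal D_j,\ \mathcal B^{1:L},\ \varepsilon_{1:L},\ \text{independent randomness}).$$

The regret is at least the average of $R_{w^i}(\widehat p)-R_{w^i}(g_{\varepsilon_i})$ over $i$. This average is $T_1-T_2$, where
$$T_1=\frac1L\sum_i\big[R_{w^i}(g_-)-R_{w^i}(g_{\varepsilon_i})\big],\qquad T_2=\frac1L\sum_i\big[R_{w^i}(g_-)-R_{w^i}(\widehat p)\big].$$
By (1), for any weight $w'$ and any function $p$,
$$R_{w'}(g_-)-R_{w'}(p)\le\frac qL\sum_{i}\sum_x\Big[\alpha\varepsilon_i\nu^i(x)\big(p(x)-a+\Psi_{w'}(a,p(x))\big)-Q^i(x)D_{w'}(a,p(x))\Big],\tag{11}$$
with equality if $p(x_0)=\alpha$.

**Step 4: the gain of the models.** Let $r^2=\mathbb E(b-a)^2$. Only the terms with $\varepsilon_i=1$ contribute to $T_1$. In such a term, the linear contributions of the other replicas to (11) have mean zero, because their signs are independent. So
$$\mathbb ET_1\ge\frac q2\Big[\frac\alpha L\big(U+\kappa r^2+\mathbb E\,z(b-a)\big)-\frac\rho2r^2\Big].$$
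By Lemma 2 and (7), $|\mathbb E\,z(b-a)|\le r^2+I_k(Q)/(2k)\le r^2+U/2$. Our choice of $\kappa$ now gives
$$\mathbb ET_1\ge\frac{q\alpha U}{4L}.\tag{12}$$

**Step 5: the gain of the learner.** Given $\mathcal H$, the pairs $(Q^i,w^i)$ are independent. Write $\bar Q^i,\bar\nu^i,F^i,\gamma^i$ for the quantities of index $j+1$ computed from $(\mathcal D_j,\mathcal B^i)$.

Fix $x$, put $t=\widehat p(x)$, and average (11) over $w'=w^1,\dots,w^L$. The factor multiplying $\alpha\varepsilon_i\nu^i(x)$ becomes
$$\frac1L\Psi_{w^i}(a,t)+\Big(t-a+\frac1L\sum_{i'\ne i}\Psi_{w^{i'}}(a,t)\Big).$$
The second part is conditionally independent of $\nu^i$, and its absolute value is at most $\rho|t-a|$. So the contribution of $x$ to $\mathbb E[T_2\mid\mathcal H]$ is at most
$$\frac qL\sum_i\Big[\frac\alpha L\varepsilon_iF^i(x,t)+\rho|\bar\nu^i(x)||t-a|-\frac12\bar Q^i(x)(t-a)^2\Big]$$
$$\le\frac{q\alpha}{L^2}\sum_i\Big[\varepsilon_iF^i(x,t)-\kappa_0\bar Q^i(x)(t-a)^2\Big]+\frac{q\rho^2}L\sum_i\frac{\bar\nu^i(x)^2}{\bar Q^i(x)} .$$

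Let $\widetilde F^i(x,t)$ be $F^i(x,t)$ clipped to $[-\gamma_j(x),\gamma_j(x)]$. By (9), the $i$-th bracket in the last line is at most
$$\varepsilon_i\widetilde F^i(x,t)+|\gamma^i(x)-\gamma_j(x)|.$$
The functions $\widetilde F^i$ do not depend on the signs. The maximal inequality for sub-Gaussian variables therefore gives
$$\mathbb E_\varepsilon\max_{t\in\mathcal T}\sum_i\varepsilon_i\widetilde F^i(x,t)\le\gamma_j(x)\sqrt{2L\log|\mathcal T|}.$$
Sum over $x$, and use (8), (10) and $\mathbb E\sum_x\gamma_j(x)\le5\tau U$. We obtain
$$\mathbb ET_2\le C\,\frac{q\alpha U}L\sqrt{\frac{\log n}L}+\frac{4q\rho^2U}A ,$$
where $C$ depends only on $\rho$. Choose $C_2$ so that the first term is at most $q\alpha U/(16L)$. The second term obeys the same bound by our choice of $A$.

With (12), the expected regret is at least
$$\frac{q\alpha U}{8L}-O(n^{-2})=\frac{\alpha\,lU}{32n}-O(n^{-2})\gtrsim\frac{\Delta_*}{nL}\gtrsim\frac{d_n}{n\log^2n}.$$
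This is an average over the random distribution, so some fixed distribution attains it.

**Step 6: the term $d/n$.** Let $X$ be uniform on $d$ points, and let $\mathcal G=\{\frac{\alpha+\beta}2\pm\eta\}^d$ with $\eta=c\sqrt{d/n}$. Take $v^\star\in\mathcal G$ and generate $Y$ as in Step 3. Changing one coordinate changes the law of the sample by $O(n\eta^2/d)$ in KL divergence, which is at most $1/2$ for small $c$. Assouad's lemma and (2) give $\mathfrak M_n(\mathcal W,d)\gtrsim d/n$.

This also covers the case $d_n<C\log^3n$. A class of two functions has pseudo-dimension at most one, so the second claim follows. □

## C PROOFS FOR THE EXAMPLES

### C.1 Proof of Corollary 2

Replacing $\mathcal W$ by the cover lowers $V_1$ by at most $1/n$. Let $\zeta$ be the best element of the cover for $Q$, and let $r^2=\mathbb E(b-a)^2$. By Lemma 2,
$$k\,\mathbb EV_1(Q)\le1+\sqrt{2k\rho^2r^2\,(I_k(Q)+\log N)}-kr^2\le1+\frac{\rho^2}2\big(I_k(Q)+\log N\big).$$
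Since $A_n\ge\rho^2/2$, the first claim follows.

The power family has values in $[1,(M/m)^2]$ and is Lipschitz in $\theta$, so it has a cover of size $O(n)$. Least squares on half of the sample gives $\mathbb E(\widehat\mu-\mu^\star)^2\lesssim(1+d_\mu)\log n/n$ (Györfi et al., 2002, Theorem 11.5). Also $(\widehat\mu-\mu^\star)^4\le4(\widehat\mu-\mu^\star)^2$. Apply Theorem 1 to the other half and clip the result to $[\alpha,\beta]$. Clipping does not increase any $R_w$, because $v^\star\in[\alpha,\beta]$. □

### C.2 Proof of Theorem 3

Put $\Gamma_k=1+\sup_{h>0}\min\{kh^2,\omega(h)^4/h\}$. By Corollary 1 it suffices to show that $1+d_n(\mathcal W_\omega)=\tilde\Theta(\Gamma_n)$.

**Lower bound.** Apply Lemma 6 with $\lambda=\omega(h)/4$. By concavity of $\omega$, all the weights $w_{\boldsymbol u}$ belong to $\mathcal W_\omega$. The supremum in $\Gamma_n$ over $h\notin[(\beta-\alpha)/n,\beta-\alpha]$ is $O(1)$. Inside this interval, restricting to $h=(\beta-\alpha)/B$ loses only a constant factor. Hence $\Gamma_n\lesssim A_n(d_n+A_n)$.

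**Upper bound.** Sample sizes $k<8$ contribute $O(1)$ to $d_n$. Fix $8\le k\le n$, assume $a,b\in[\alpha,\beta]$, and put $\delta^2=\Gamma_k/k$ and $r_Q^2=\mathbb E_Q(b-a)^2$.

Expand $t\mapsto\Psi_w(\alpha,t)$ in the Faber–Schauder basis of $[\alpha,\beta]$. The expansion has a linear term with slope in $[0,1]$. At each level $j\ge0$ it has $2^j$ tent functions $\Lambda_{j,i}$ of height one, whose supports have disjoint interiors. Each coefficient is half the difference between the integrals of $w$ over the two halves of a support. Its absolute value is thus at most $2^{-j}\omega(2^{-j})$.

The levels with $2^j>k$ contribute at most $4/k$ to $V_1(Q)$. The linear term contributes at most $|\mathbb E_Qz(b-a)|$. By Lemma 2, with $\zeta$ the sign of this correlation, its mean is at most $\frac12\mathbb Er_Q^2+(I_k(Q)+\log2)/k$.

For a level with $2^j\le k$, put $\varphi_i=\Lambda_{j,i}(b)-\Lambda_{j,i}(a)$. Let $m_i$, $q_i$ and $\mathcal E_j$ be as in Lemma 5. Since $\sum_iq_i\lesssim\min(1,4^jr_Q^2)$ and $1/k\le\delta^2$,
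$$4^{-j}\sum_i\Big(q_i+\frac1{k'}\Big)\lesssim\min\big(4^{-j},\,r_Q^2+\delta^2\big)\le(r_Q^2+\delta^2)\min\big(1,4^{-j}\delta^{-2}\big).$$
Set $t_j=\omega(2^{-j})^2\min(1,4^{-j}\delta^{-2})\le1$. By Cauchy–Schwarz, these levels together contribute at most
$$C\sum_j\sqrt{t_j\mathcal E_j\,(r_Q^2+\delta^2)}\le\frac{r_Q^2+\delta^2}2+C'\log k\sum_jt_j\mathcal E_j .$$

We claim that $t_j^2\,2^j\le2\Gamma_k$. For $h>\delta$ we have $kh^2>\Gamma_k$, so the definition of $\Gamma_k$ forces $\omega(h)^4/h\le\Gamma_k$. This proves the claim when $2^{-j}>\delta$. When $h=2^{-j}\le\delta$,
$$t_j^2\,2^j=\frac{\omega(h)^4h^3}{\delta^4}\le\frac{\omega(2\delta)^4}\delta\le2\Gamma_k .$$

Lemma 5 now gives $t_j\,\mathbb E\mathcal E_j\lesssim(I_k(Q)+\Gamma_k)/k$. The two terms $r_Q^2/2$ cancel the offset in $V_1$. Summing over the levels,
$$k\,\mathbb EV_1(Q)\le C\log^2n\,\big(I_k(Q)+\Gamma_n\big),$$
where $C$ does not depend on $\omega$ or $C_0$. For $C_0\ge C$ this yields $d_n(\mathcal W_\omega)\lesssim\Gamma_n\log^2n$. □

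### C.3 Proof of Theorem 4

Let $B_1=\lceil n^{2/7}\rceil$, $B_2=\lceil B_1^{3/2}\rceil$ and $\lambda=B_1^{-1/4}$.

Let $\mathcal W_1$ consist of all $2^{B_1}$ bump weights of amplitude $\lambda$ on $B_1$ cells. It lies in $\mathcal W_\omega$ for $\omega(h)=\lambda\min(1,CB_1h)$. Here $\sup_h\omega(h)^4/h\lesssim\lambda^4B_1=1$, so Theorem 3 gives the first bound.

Apply Lemma 6 with $B_2$ cells, amplitude $\lambda$ and $N=2^{B_1}$. This is allowed because $\lambda^2B_2\le2B_1$. Add further bump weights on these cells until there are exactly $2^{B_1}$ distinct ones, and call the family $\mathcal W_2$. Then $d_n(\mathcal W_2)\gtrsim n^{1/7}/\log^2n$ for large $n$, and Theorem 2 gives the second bound.

In each family, any two distinct members are at sup-norm distance $\lambda$. The families have the same size, so they are isometric. □
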